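# ON THE POINTWISE CONFIDENCE NEEDED TO SOLVE CONVEX STOCHASTIC PROGRAMS UNDER ARBITRARY SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an error bound for pointwise estimators implies for a stochastic program when nothing else is known about the sampling scheme. The objective and its random approximation are assumed convex and continuous on a compact convex set in $\mathbb R^n$, $n\ge2$. At each fixed point they differ by more than $\delta$ with probability at most $\eta$. The approximation may be biased, and no independence, moment or Lipschitz condition is imposed. We show that there is a threshold at $\eta$ of order $1/n$. If $\eta\ge 1/(2n)$, no method can guarantee a bounded optimality gap with probability $4/5$. If $\eta\le c/n$, where $c$ is an absolute constant, the mean of a Gibbs distribution built from the approximation has gap $O(\delta+\delta n/\log(1/(n\eta)))$ with probability $1-O(\sqrt{n\eta})$. The optimal value is then estimated to the same accuracy. If also $\eta\le n^{-1-\varepsilon}$, no method has a smaller worst-case gap, up to a factor depending on $\varepsilon$. The exact minimizer of the approximation has no such guarantee for any $\eta>0$. The proof rests on a dimension-free dilation inequality for convex sets that need not be symmetric. We apply the results to Latin Hypercube Sampling, randomized Quasi-Monte Carlo and two-stage linear programs.

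**Key words.** Stochastic optimization, sample average approximation, dependent sampling, log-concave measures, stochastic localization, Quasi-Monte Carlo methods, Latin Hypercube sampling.

## 1. Introduction.

Our subject is the convex stochastic program

$$\min_{x\in X}\{g(x):=\mathbb E[G(x,\boldsymbol\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, $\boldsymbol\xi$ is a random vector in $\mathbb R^s$, and $G$ is convex in $x$. The objective is usually replaced by a sample average

$$\hat g_N(x):=\frac1N\sum_{j=1}^N G(x,\boldsymbol\xi^j).\tag{1.2}$$

We write $\nu^*$ and $\hat\nu_N$ for the minima of $g$ and $\hat g_N$ over $X$, and $\hat x_N$ for a minimizer of $\hat g_N$. The *gap* of a decision $x$ is $g(x)-\nu^*$.

Many good sampling schemes produce dependent points, and their theory typically treats one integrand at a time. What it supplies is a statement of the form

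$$P\big(|\hat g_N(x)-g(x)|>\delta\big)\le\eta\qquad\text{for each }x\in X.\tag{1.3}$$

Homem-de-Mello [12] proposed deducing rates for the optimization problem from such pointwise statements, whatever the scheme. He proved that exponential rates carry over to optimal solutions of Lipschitz problems, convex or not, provided the empirical Lipschitz constant also converges exponentially fast. He obtained polynomial rates for optimal values when $X$ is finite, or when the problem is piecewise linear with finitely many scenarios. His proof for Lipschitz problems, like the usual one for independent samples [23], takes a union bound over a net of $X$. It is informative only when $\eta$ is exponentially small in $n$.

This leaves a basic question. *How small must $\eta$ be for (1.3) to yield a good decision, and how good a decision does it yield?*

Several lines of work bear on this question. For convex functions, pointwise convergence in probability implies locally uniform convergence [22], but this statement is qualitative. Finer bounds are known for convex programs with independent samples [3, 6, 10, 15], under conditions on gradients or Lipschitz constants. For randomized Quasi-Monte Carlo (RQMC) there are consistency theorems [17] and integration error analyses for two-stage programs [11]. Gibbs distributions are a standard way to turn pointwise *exponential moment* bounds into guarantees for a randomized decision [7]. Condition (1.3), however, gives no moments at all.

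The closest result comes from bandit convex optimization. Consider 1-Lipschitz functions on a set of diameter at most one, and put $\ell=\log(1+n/\varepsilon)$. A theorem of Bubeck and Eldan [5, Theorem 1] shows that (1.3) implies $P(\hat\nu_N<\nu^*-\varepsilon)=O(n^3\ell\,\eta)$ once $\varepsilon$ exceeds a constant multiple of $n^{7.5}\ell\,\delta$. Lattimore [14] obtained a better dependence on $n$ under mean-square errors, and his bandit regret bound was recently improved in [1]. The inequalities of [5, 14] control the optimal value. They do not say how to extract a good decision from a single realization of $\hat g_N$.

We answer the question using the decision

$$\tilde x_N:=\frac{\int_X x\,e^{-\beta\hat g_N(x)}\,dx}{\int_X e^{-\beta\hat g_N(x)}\,dx},\qquad\beta>0.\tag{1.4}$$

Suppose that $g$ and $\hat g_N$ are convex and continuous and that (1.3) holds. Theorem 2.1 shows that

$$\hat\nu_N-\delta\le\nu^*\le g(\tilde x_N)\le\hat\nu_N+\delta+\frac{n+1}{\beta}$$

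except with probability $O(ne^{4\beta\delta}\eta)$. For $\beta=1/\delta$, this is the cost of a union bound over only $O(n)$ points. In the consequence of [5] quoted above, both $n^3\ell$ and $n^{7.5}\ell$ are thereby replaced by $n$, the Lipschitz condition is removed, and the conclusion extends to decisions.

Theorem 2.5 shows how close this is to the best possible when $n\ge2$. Over the class of convex, possibly biased approximations satisfying (1.3), a bounded gap can be guaranteed with probability $4/5$ when $\eta\le c/n$, and cannot when $\eta\ge1/(2n)$. Below the threshold, our upper and lower bounds on the best gap differ by a factor $O(\log n)$ at most. When $\eta\le n^{-1-\varepsilon}$ for a fixed $\varepsilon>0$, both have order $\delta(1+n/\log(1/\eta))$. Replacing $\hat x_N$ by another estimator is necessary: by Proposition 2.7, its gap can be arbitrarily large for any $\delta,\eta>0$.

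Section 2 contains these results and their proofs. Section 3 applies them to common pointwise bounds and sampling schemes, and Section 4 to two-stage programs. Section 5 lists what remains open.

## 2. Rates of convergence.

In this section $\hat g_N$ may be any random function satisfying the two assumptions below. It need not have the form (1.2).

**Assumption A:** The set $X\subset\mathbb R^n$ is compact and convex with nonempty interior. The function $g$ and every realization of $\hat g_N$ are convex and continuous on $X$.

If $X$ has empty interior, one works in its affine hull. The next assumption separates the two sides of (1.3), since they play different roles.

**Assumption B:** There are numbers $\delta,\eta_-,\eta_+\ge0$ such that, for every $x\in X$,

$$P\big(\hat g_N(x)<g(x)-\delta\big)\le\eta_-,\qquad P\big(\hat g_N(x)>g(x)+\delta\big)\le\eta_+.$$

### 2.1. Estimators of optimal solutions and optimal values.

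**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions A and B hold, let $\beta>0$, and define $\tilde x_N$ by (1.4). Then*

$$\hat\nu_N-\delta\le\nu^*\le g(\tilde x_N)\le\hat\nu_N+\delta+\frac{n+1}{\beta}\tag{2.1}$$

*with probability at least $1-Cne^{4\beta\delta}\eta_--3\eta_+$. In particular, if Assumption A and (1.3) hold, then with $C_1:=C+3$,*

$$P\Big(\max\{g(\tilde x_N)-\nu^*,\ |\hat\nu_N-\nu^*|\}>2\delta+\frac{n+1}{\beta}\Big)\le C_1ne^{4\beta\delta}\eta.\tag{2.2}$$

The idea is to compare epigraphs. If much of the epigraph of $\hat g_N$ lies outside that of $g-\delta$, then it must cover a substantial part of the graph of $g-\delta$. Assumption B makes this unlikely. Three lemmas make the argument precise.

Let $\lambda$ be the measure $e^{-\beta\tau}dx\,d\tau$ on $\mathbb R^n\times\mathbb R$. For a continuous convex function $h$ on $X$, put

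$$Z_h:=\int_Xe^{-\beta h(x)}dx,\qquad\pi_h(dx):=Z_h^{-1}e^{-\beta h(x)}dx.$$

The epigraph $\operatorname{epi}h=\{(x,\tau):x\in X,\ \tau\ge h(x)\}$ has $\lambda$-measure $Z_h/\beta$. Let $\mu_h$ be the normalized restriction of $\lambda$ to this set. It is log-concave, and its mean is $(x_h,\tau_h)$, where

$$x_h=\int x\,d\pi_h,\qquad\tau_h=\int h\,d\pi_h+\frac1\beta.$$

The first lemma is a form of a standard estimate from simulated annealing [13].

**LEMMA 2.2.** *For every $y\in X$ we have $\int\langle\nabla h(x),x-y\rangle\,\pi_h(dx)\le n/\beta$. Consequently $\tau_h\le\min_Xh+(n+1)/\beta$.*

*Proof.* For $0<t<1$ the map $x\mapsto(1-t)x+ty$ sends $X$ into itself. Hence

$$Z_h\ge(1-t)^n\int_Xe^{-\beta h((1-t)x+ty)}dx.$$

Dividing by $Z_h$ and applying Jensen's inequality gives

$$\int\frac{h(x)-h((1-t)x+ty)}{t}\,\pi_h(dx)\le-\frac{n\log(1-t)}{\beta t}.$$

The integrand is at least $h(x)-h(y)$, and for almost every $x$ it increases to $\langle\nabla h(x),x-y\rangle$ as $t\downarrow0$. Monotone convergence proves the first claim. For the second, take $y$ to be a minimizer of $h$. □

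The next lemma uses three known facts.

**(F1) One-dimensional marginals.** Linear images of log-concave measures are log-concave. A real random variable $V$ with a log-concave density and standard deviation $v$ has density at most $1/v$, and satisfies $P(V\ge\mathbb EV)\ge1/e$ [16, Section 5]. It follows that

$$P(V\le r)\ge\tfrac9{10}\quad\Longrightarrow\quad v\le4(r-\mathbb EV).\tag{2.3}$$

Indeed, the interval $[\mathbb EV,r]$ then has probability at least $9/10-(1-1/e)>1/4$.

**(F2) Gaussian isoperimetry** [2]. Let $\mu$ be a probability measure on a convex body $L\subset\mathbb R^d$. Suppose that its density $p$ is positive and continuous on $L$, and that $p(z)e^{\langle Bz,z\rangle/2}$ is log-concave for a positive definite matrix $B$. Then every closed convex set $K$ with nonempty interior satisfies

$$\int_{\partial K\cap\operatorname{int}L}|B^{-1/2}u(z)|\,p(z)\,dS(z)\ge\sqrt{2/\pi}\,\min\{\mu(K),1-\mu(K)\}.$$

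Here $dS$ is surface measure and $u(z)$ is the outer unit normal of $K$, which is defined almost everywhere on $\partial K$.

**(F3) Stochastic localization** [8, Section 2]. Let $p$ be a log-concave probability density on a convex body in $\mathbb R^d$, and let $W$ be a standard Brownian motion in $\mathbb R^d$. There is a process of probability densities $(p_t)_{t\ge0}$, with means $a_t$ and covariance matrices $A_t$, such that $p_0=p$ and

$$dp_t(z)=p_t(z)\,\langle A_t^{-1/2}(z-a_t),dW_t\rangle,\qquad da_t=A_t^{1/2}dW_t.\tag{2.4}$$

Moreover, $p_t(z)$ is proportional to $p(z)\exp(\langle c_t,z\rangle-\langle B_tz,z\rangle/2)$ for some vector $c_t$, where $B_t=\int_0^tA_r^{-1}dr$.

**LEMMA 2.3.** *Let $\mu$ be a probability measure on a convex body $L\subset\mathbb R^d$, with a density $p$ that is log-concave, positive and continuous on $L$. Let $K$ be a closed convex set with $\mu(K)=19/20$, and let $b$ be the mean of $\mu$ conditioned on $K$. Then*

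$$\int_{\partial K\cap\operatorname{int}L}\langle z-b,u(z)\rangle\,p(z)\,dS(z)\ge c_0:=5\cdot10^{-6}.\tag{2.5}$$

The left side is the rate at which $\mu(K)$ grows when $K$ is dilated about $b$. For symmetric sets dilated about their center, bounds of this kind go back to Borell [4]. The extension to general sets in [18] enlarges a convex set $K$ by multiples of $K-K$. That would replace $\langle z-b,u\rangle$ by the width of $K$ in direction $u$, which for a uniformly weighted simplex is $d+1$ times larger. Avoiding this loss is what gives the correct threshold.

*Proof.* Write $\Sigma=\partial K\cap\operatorname{int}L$, and run the process (2.4) from $p$.

*Step 1: a lower bound at a fixed time.* The process $M_t=\int_Kp_t$ is a martingale. Under $p_t$, the coordinates of $A_t^{-1/2}(z-a_t)$ are centered and orthonormal. Bessel's inequality therefore gives

$$d[M]_t\le M_t(1-M_t)\,dt\le dt/4.$$

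Put $T=1/800$, and let $\rho$ be the minimum of $T$ and the first time at which $|M_t-19/20|=1/40$. Then

$$P(\rho<T)\le40^2\,\mathbb E(M_\rho-M_0)^2\le400\,T=\tfrac12.$$

On $\{\rho=T\}$ both $M_T$ and $1-M_T$ are at least $1/40$. Applying (F2) to $p_T$ on this event, we obtain

$$\int_\Sigma\mathbb E\Big[\mathbf 1_{\{\rho=T\}}\,p_T(z)\,|B_T^{-1/2}u(z)|\Big]dS(z)\ge\frac{\sqrt{2/\pi}}{80}>0.0099.\tag{2.6}$$

*Step 2: an upper bound at each boundary point.* Fix $z\in\Sigma$ with normal $u$, and define

$$Y_t=\langle z-a_t,u\rangle,\qquad v_t=|A_t^{1/2}u|,\qquad Q_t=\int_0^tv_r^2\,dr.$$

The halfspace $\{y:\langle y,u\rangle\le\langle z,u\rangle\}$ contains $K$. For $t\le\rho$ its $p_t$-probability is thus at least $9/10$, and (2.3) gives

$$v_t\le4Y_t\qquad\text{for }t\le\rho.\tag{2.7}$$

By (2.4), $dY_t=-\langle A_t^{1/2}u,dW_t\rangle$. Hence $d[Y]_t=v_t^2\,dt$ and $d[p(z),Y]_t=-p_t(z)Y_t\,dt$. Itô's formula shows that $U_t:=p_t(z)(Y_t^2+Q_t)$ has drift

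$$p_t(z)\,(2v_t^2-2Y_t^2).$$

By (2.7), this drift is at most $30\,U_t$ for $t\le\rho$. So $e^{-30(t\wedge\rho)}U_{t\wedge\rho}$ is a nonnegative local supermartingale, and therefore a supermartingale. It follows that

$$\mathbb E[p_\rho(z)Q_\rho]\le e^{30T}p(z)Y_0^2.$$

Similarly, $\mathbb E\,p_\rho(z)\le p(z)$.

The harmonic–arithmetic mean inequality for positive definite matrices gives $B_T^{-1}\preceq T^{-2}\int_0^TA_t\,dt$. Thus $|B_T^{-1/2}u|\le\sqrt{Q_T}/T$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\mathbf 1_{\{\rho=T\}}\,p_T(z)\,|B_T^{-1/2}u|\Big]\le\frac1T\big(\mathbb E\,p_\rho(z)\big)^{1/2}\big(\mathbb E[p_\rho(z)Q_\rho]\big)^{1/2}\le820\,p(z)\,Y_0.\tag{2.8}$$

*Step 3: change of center.* Let $V=\langle y,u\rangle$, where $y$ has law $\mu$. The variable $\langle z,u\rangle-V$ is nonnegative on $K$ and has density at most $1/v_0$. Its integral over $K$ is therefore at least $v_0\mu(K)^2/2$, which means that

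$$\langle z-b,u\rangle\ge v_0\mu(K)/2>v_0/4.$$

On the other hand,

$$|\langle b-a_0,u\rangle|=\frac{|\mathbb E[(V-\mathbb EV)\mathbf 1_{K^c}]|}{\mu(K)}\le\frac{v_0\sqrt{1/20}}{19/20}<\frac{v_0}4.$$

Hence $Y_0\le2\langle z-b,u\rangle$. Together with (2.6) and (2.8), this shows that the integral in (2.5) is at least $0.0099/1640>c_0$. □

The third lemma is deterministic. It gives two tests, determined by $g$, $\beta$ and $\delta$, that together confine the measure $\mu_f$ of any convex function $f$.

**LEMMA 2.4.** *Let $f$ and $g$ be continuous convex functions on $X$, and let $\delta\ge0$. For almost every $x$, define*

$$w(x):=\beta\big[\tau_g-g(x)+\langle\nabla g(x),x-x_g\rangle\big].$$

*Then $w\ge0$ and $\int w\,d\pi_g\le n+1$. If*

$$\pi_g(f>g+\delta)\le\frac12\qquad\text{and}\qquad\int_{\{f<g-\delta\}}w\,d\pi_g<\frac{c_0}{16}e^{-4\beta\delta},\tag{2.9}$$

*then $\mu_f(\operatorname{epi}(g-\delta))\ge19/20$.*

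*Proof.* Convexity gives $g(x)+\langle\nabla g(x),x_g-x\rangle\le g(x_g)\le\tau_g$, so $w\ge0$. Lemma 2.2 with $y=x_g$ gives $\int w\,d\pi_g\le n+1$.

Put $K=\operatorname{epi}(g-\delta)$ and $F=\operatorname{epi}f$. Then $\lambda(K)=e^{\beta\delta}Z_g/\beta$, and the $\lambda$-mean of $K$ is $z_0=(x_g,\tau_g-\delta)$. The first condition in (2.9) gives

$$\lambda(F\cap K)=\frac1\beta\int_Xe^{-\beta\max\{f,\,g-\delta\}}dx\ge\frac{e^{-\beta\delta}Z_g}{2\beta}=\frac{e^{-2\beta\delta}}2\lambda(K).$$

Suppose that $\mu_f(K)<19/20$. We show that the second condition in (2.9) fails.

For $H$ large enough, the convex body $F_H=F\cap\{\tau\le H\}$ satisfies

$$q:=\frac{\lambda(F_H\cap K)}{\lambda(K)}\ge\frac{e^{-2\beta\delta}}4,\qquad\lambda(F_H\cap K)<\frac{19}{20}\lambda(F_H).$$

As $r$ increases from zero, the convex bodies $\{z\in F_H:\operatorname{dist}(z,K)\le r\}$ grow from $F_H\cap K$ to $F_H$, and their measure varies continuously. One of them, say $L$, therefore satisfies $\lambda(L\cap K)=\frac{19}{20}\lambda(L)$. Note that $L\cap K=F_H\cap K$.

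Let $b$ be the $\lambda$-mean of $L\cap K$, and put $\Sigma=\partial K\cap\operatorname{int}L$. Lemma 2.3 gives

$$\int_\Sigma\langle z-b,u(z)\rangle\,e^{-\beta\tau}dS(z)\ge c_0\lambda(L)\ge c_0\,q\,\lambda(K).$$

For $z\in\Sigma$ the affine function $y\mapsto\langle z-y,u(z)\rangle$ is nonnegative on $K$. Comparing its integrals over $K$ and over $L\cap K$, we get $\langle z-z_0,u(z)\rangle\ge q\,\langle z-b,u(z)\rangle$. Hence

$$\int_\Sigma\langle z-z_0,u(z)\rangle\,e^{-\beta\tau}dS(z)\ge c_0\,q^2\lambda(K).\tag{2.10}$$

Since $\operatorname{int}L\subset\operatorname{int}F$, every point of $\Sigma$ has the form $z=(x,g(x)-\delta)$ with $x\in\operatorname{int}X$ and $f(x)<g(x)-\delta$. On this graph $u\,dS=(\nabla g(x),-1)\,dx$, so that $\langle z-z_0,u\rangle\,dS=\beta^{-1}w(x)\,dx$. The left side of (2.10) is thus at most

$$\frac{e^{\beta\delta}}\beta\int_{\{f<g-\delta\}}w\,e^{-\beta g}\,dx=\lambda(K)\int_{\{f<g-\delta\}}w\,d\pi_g.$$

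Because $q^2\ge e^{-4\beta\delta}/16$, this contradicts (2.9). □

We can now prove Theorem 2.1.

*Proof.* Take $f=\hat g_N$. Neither $\pi_g$ nor $w$ is random, so Fubini's theorem and Assumption B give

$$\mathbb E\,\pi_g(f>g+\delta)\le\eta_+,\qquad\mathbb E\int_{\{f<g-\delta\}}w\,d\pi_g\le(n+1)\eta_-.$$

By Markov's inequality, (2.9) fails with probability at most $2\eta_++16c_0^{-1}(n+1)e^{4\beta\delta}\eta_-$.

Suppose that (2.9) holds. By Lemma 2.4 and (2.3), every closed halfspace containing $\operatorname{epi}(g-\delta)$ contains the mean of $\mu_f$. That mean, $(\tilde x_N,\tau_f)$, therefore belongs to $\operatorname{epi}(g-\delta)$. Lemma 2.2 now gives

$$g(\tilde x_N)\le\tau_f+\delta\le\hat\nu_N+\delta+(n+1)/\beta.$$

Finally, fix a minimizer $x^*$ of $g$. Except with probability $\eta_+$, we have $\hat\nu_N\le\hat g_N(x^*)\le\nu^*+\delta$. This proves (2.1) with $C=32/c_0$, and (2.2) follows. □

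The integrals in (1.4) need not be computed exactly. Suppose that (2.9) holds. Then (2.3) shows that $\operatorname{epi}(g-\delta)$ contains every point within distance $1/4$ of the mean of $\mu_f$, in the norm defined by the inverse covariance matrix of $\mu_f$. By Chebyshev's inequality, the average $(\bar x,\bar\tau)$ of $M$ independent draws from $\mu_f$ is such a point with probability at least $1-16(n+1)/M$. In that case $g(\bar x)\le\bar\tau+\delta$. Algorithms for log-concave sampling [16] need only evaluations of $\hat g_N$, and no new scenarios.

### 2.2. The threshold and the optimal gap.

An *instance* consists of $X$, $g$ and a distribution of $\hat g_N$ satisfying Assumption A and (1.3). A *rule* is a measurable, possibly randomized map that receives $X$, $\delta$, $\eta$ and the entire function $\hat g_N$, and returns a point of $X$. Let $r_n(\delta,\eta)$ be the infimum of the numbers $r$ such that some rule has gap at most $r$, with probability at least $4/5$, on every instance in dimension $n$.

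**THEOREM 2.5.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge2$ and $\delta>0$.*

1. *If $\eta\ge1/(2n)$, then $r_n(\delta,\eta)=\infty$.*
2. *If $0<\eta\le c/n$, then*

$$\delta\max\Big\{1,\frac{n}{44\log(1/\eta)}\Big\}\le r_n(\delta,\eta)\le\delta\Big(2+\frac{8(n+1)}{\log(1/(n\eta))}\Big).\tag{2.11}$$

*In case 2, the decision (1.4) with $\beta=\log(1/(n\eta))/(8\delta)$ meets the upper bound with probability at least $1-C_1\sqrt{n\eta}$.*

The lower bounds come from three constructions.

**LEMMA 2.6.** *Fix $n\ge2$, $\delta>0$ and a rule.*

*(i) For every $\eta\le1/n$ and $M>0$, there is an instance on which the gap is at least $M$ with probability at least $n\eta/2$.*

*(ii) For every positive integer $k\le(n+1)/8$ and every $\eta\ge e^{-k}$, there is an instance on which the gap is at least $\delta(n+1)/(8ek)$ with probability at least $1/2$. It also satisfies $\mathbb E|\hat g_N(x)-g(x)|^k\le\delta^k$ for all $x$.*

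*(iii) There is an instance with $|\hat g_N-g|\le\delta$ everywhere on which the gap is at least $\delta$ with probability at least $1/4$.*

*The estimators in (ii) and (iii) are unbiased.*

*Proof.* In each case we choose $g$ at random from a finite family and bound the average probability of a large gap. The bound then holds for some member of the family. We write $y$ for the output of the rule.

(i) Let $X=[-1,1]^n$, choose $\theta$ uniformly from $\{-1,1\}^n$, and put $g(x)=M\max_j\theta_jx_j$. Then $\nu^*=-M$. With probability $1-n\eta$ let $\hat g_N=g$. Otherwise choose an index $I$ uniformly and let

$$\hat g_N(x)=M\max_{j\ne I}\theta_jx_j.$$

At a fixed $x$, the two functions differ only if the deleted index is the unique maximizing index. This has probability at most $\eta$. When an index is deleted, $\hat g_N$ carries no information about $\theta_I$. So $\theta_Iy_I\ge0$ with conditional probability at least $1/2$, and then $g(y)\ge0$.

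(ii) Put $d=n+1$, and let $X$ be the unit simplex in $\mathbb R^d$, regarded as a subset of its $n$-dimensional affine hull. For a set $I$ of indices let $h_I(x)=\min_{i\in I}x_i$. Choose uniformly an ordered pair $(I,J)$ of disjoint sets of $k$ indices. With $\Lambda=\delta d/(2e)$, put

$$\hat g_N=-\Lambda(h_I+h_J),\qquad g=\mathbb E[\hat g_N\mid I].$$

Maclaurin's inequality gives

$$\mathbb E[h_J(x)^k\mid I]\le\mathbb E\Big[\prod_{j\in J}x_j\,\Big|\,I\Big]\le(d-k)^{-k}\le(2/d)^k.$$

Thus $\mathbb E[h_J(x)\mid I]\le2/d$ and $P(h_J(x)>2e/d\mid I)\le e^{-k}$. Also $|\hat g_N(x)-g(x)|\le\Lambda\max\{h_J(x),2/d\}$. Hence (1.3) holds, and the $L^k$ norm of the error is at most $4\Lambda/d\le\delta$.

Disjointness gives $h_I(y)+h_J(y)\le1/k$. Since $\hat g_N$ is symmetric in $I$ and $J$, we have $h_I(y)\le1/(2k)$ with probability at least $1/2$. As $\nu^*\le-\Lambda/k$, the gap is then at least

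$$\frac\Lambda{2k}-\frac{2\Lambda}d\ge\frac\Lambda{4k}=\frac{\delta d}{8ek}.$$

(iii) On $X=[-1,1]^n$ put $g(x)=\theta\delta x_1$ and $\hat g_N(x)=(\theta+\zeta)\delta x_1$, where $\theta$ and $\zeta$ are independent uniform signs. With probability $1/2$ the rule sees the zero function, and $\theta$ remains uniform given this event. The gap $\delta(1+\theta y_1)$ is then at least $\delta$ with conditional probability at least $1/2$. □

Theorem 2.5 now follows.

*Proof.* For part 1, apply Lemma 2.6(i) with $\min\{\eta,1/n\}$ in place of $\eta$ and with $M$ arbitrarily large.

For the upper bound in part 2, insert the stated $\beta$ in (2.2). The failure probability is at most $C_1\sqrt{n\eta}$, which is at most $1/5$ if $c=(5C_1)^{-2}$.

For the lower bound, Lemma 2.6(iii) gives $r_n\ge\delta$. Put $k=\lceil\log(1/\eta)\rceil\le2\log(1/\eta)$. If $k\le(n+1)/8$, Lemma 2.6(ii) gives the second term in the maximum, because $16e<44$. Otherwise that term is less than one. □

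If $\eta\le n^{-1-\varepsilon}$, then $\log(1/(n\eta))\ge\frac{\varepsilon}{1+\varepsilon}\log(1/\eta)$, so the two sides of (2.11) have the same order. Lemma 2.6(i) also shows that the factor $n$ on the right side of (2.2) cannot be removed, by any rule and however small $\eta$ is.

### 2.3. The exact minimizer.

The usual estimator $\hat x_N$ has no guarantee of this kind. The reason is that it can hide in a region that a fixed point rarely detects. A similar mechanism underlies Feldman's lower bounds for independent samples [9].

**PROPOSITION 2.7.** *Let $n\ge2$ and $\delta,\eta,M>0$. There is an instance with an unbiased estimator in which $\hat x_N$ is unique and $g(\hat x_N)-\nu^*\ge M$ with probability one.*

*Proof.* Let $D$ be the closed unit ball and $X=2D$. Take a small $h>0$ and a uniformly distributed unit vector $v$. Let $D_v$ be the convex hull of $D$ and $(1+h)v$, and put

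$$\hat g_N(x)=\frac{2M}h\operatorname{dist}(x,D_v)-\frac\delta4\langle v,x\rangle,\qquad g=\mathbb E\,\hat g_N.$$

Then $g\ge0$ and $\nu^*=g(0)=0$. Once $2M/h>\delta/4$, the unique minimizer of $\hat g_N$ is $(1+h)v$.

Let $\kappa=P((1+h)v_1>1)$, which tends to zero with $h$. The difference $\operatorname{dist}(x,D)-\operatorname{dist}(x,D_v)$ always lies in $[0,h]$. It vanishes unless $|x|>1$ and $(1+h)\langle v,x/|x|\rangle>1$. So for each $x$, with probability at least $1-\kappa$,

$$|\hat g_N(x)-g(x)|\le2M\kappa+\delta/2.$$

For the same reason, $g(x)\ge2M(1-\kappa)$ whenever $|x|=1+h$. It remains to choose $h$ so small that $\kappa\le\min\{\eta,1/2,\delta/(4M)\}$. □

## 3. Applications.

Assumption A is in force throughout this section. We write

$$\Delta_N:=\max\{g(\tilde x_N)-\nu^*,\ |\hat\nu_N-\nu^*|\}.$$

### 3.1. Exponential and moment bounds.

**COROLLARY 3.1.** *Let $\delta>0$.*

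1. *Suppose that (1.3) holds with $\eta=C_0e^{-\gamma N}$, where $\gamma>0$, and that $N\ge8(n+1)/\gamma$. For $\beta=\gamma N/(8\delta)$,*

$$P(\Delta_N>3\delta)\le C_0C_1\,n\,e^{-\gamma N/2}.$$

2. *Suppose that $p\ge1$ and $\mathbb E|\hat g_N(x)-g(x)|^p\le\sigma_N^p$ for all $x\in X$. For $\beta=p/(4\delta)$,*

$$P\Big(\Delta_N>\delta\Big(2+\frac{4(n+1)}p\Big)\Big)\le C_1n\Big(\frac{e\sigma_N}\delta\Big)^p.$$

*Proof.* Substitute in (2.2). In part 2, take $\eta=(\sigma_N/\delta)^p$. □

Part 1 is a counterpart of [12, Theorem 2.3] for convex problems. It requires pointwise constants that are uniform in $x$. In return, the covering number of $X$ is replaced by a multiple of $n$, and no Lipschitz constant appears.

Part 2 carries any pointwise moment rate over to decisions. At a fixed confidence level it gives

$$\Delta_N=O\big(n^{1/p}(1+n/p)\,\sigma_N\big).\tag{3.1}$$

For $p\ge\log n$ this is $O((1+n/p)\sigma_N)$. No rule attains a gap of smaller order, by parts (ii) and (iii) of Lemma 2.6 with $k=\lceil p\rceil$.

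### 3.2. Independent replications.

Randomized schemes are normally run several times, and a variance bound then gives more. Theorem 2.1 needs only *underestimation* to be rare, and this can be arranged without losing convexity. The device is a one-sided, convex version of the median of means [19].

Let $R$ be even, and let $\hat g_N^1,\dots,\hat g_N^R$ be independent copies of $\hat g_N$. Define $F(x)$ as the average of the $R/2$ largest values among $\hat g_N^1(x),\dots,\hat g_N^R(x)$. This function is convex, being a maximum of averages of convex functions.

**THEOREM 3.2.** *Suppose that $\mathbb E|\hat g_N(x)-g(x)|^2\le\sigma_N^2$ for all $x\in X$, where $\sigma_N>0$. Let $\tilde x$ be given by (1.4), with $F$ in place of $\hat g_N$ and $\beta=R/(48\sigma_N)$. Then*

$$P\Big(g(\tilde x)-\nu^*>\Big(12+\frac{48(n+1)}R\Big)\sigma_N\Big)\le Cne^{-R/2}+\frac1R.$$

*Proof.* Put $\delta=6\sigma_N$. If $F(x)<g(x)-\delta$, then at least $R/2$ replications lie below $g(x)-\delta$. By independence and Chebyshev's inequality, this has probability at most $2^R36^{-R/2}\le e^{-R}$.

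Next, $F(x)-g(x)\le\frac2R\sum_i|\hat g_N^i(x)-g(x)|$. The right side has mean at most $2\sigma_N$ and variance at most $4\sigma_N^2/R$. It therefore exceeds $\delta$ with probability at most $1/(4R)$.

Now apply Theorem 2.1 to $F$, with $\eta_-=e^{-R}$, $\eta_+=1/(4R)$ and $4\beta\delta=R/2$. □

With $R$ a large multiple of $n$, the gap is thus of the order of the pointwise error of one replication. For instance, split $N'$ i.i.d. scenarios into $R\ge2(n+1)$ equal groups, and suppose that $\operatorname{Var}G(x,\boldsymbol\xi)\le\sigma^2$ on $X$. Then the gap is at most $36\sigma\sqrt{R/N'}$ with probability $1-O(1/R)$. Nothing is assumed about the subgradients of $G$.

### 3.3. Latin Hypercube Sampling.

From now on let $\boldsymbol\xi=\Psi(U)$ with $U$ uniform on $[0,1]^s$, and put $\varphi_x=G(x,\Psi(\cdot))$. Assume that $\operatorname{Var}\varphi_x(U)\le\sigma^2$ for all $x\in X$.

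A Latin Hypercube sample of size $N\ge2$ satisfies $\operatorname{Var}\hat g_N(x)\le\sigma^2/(N-1)$ [20]. Hence (3.1) with $p=2$, and Theorem 3.2, hold with $\sigma_N=\sigma/\sqrt{N-1}$. These bounds do not depend on $s$. They need neither monotonicity nor additivity of $G$ in $\boldsymbol\xi$.

### 3.4. Randomized Quasi-Monte Carlo.

Let the sample be an Owen-scrambled $(t,m,s)$-net in base $b$, with $N=b^m$ and with $t,s,b$ fixed. We use the following variance bounds [20, 21]. For $\varphi\in L^2$, the variance of the estimator is at most $\Gamma\|\varphi\|_2^2/N$, where $\Gamma=\Gamma(t,s,b)$, and it is $o(1/N)$. If all mixed partial derivatives of $\varphi$ of order at most one in each variable are continuous and bounded by $V$, the variance is $O(V^2N^{-3}(\log N)^{s-1})$.

**THEOREM 3.3.** *Fix $\alpha\in(0,1)$. In each case below, $\beta$ can be chosen as a function of $N$ so that the stated bound holds with probability at least $1-\alpha$ for each $N$. The implied constants may depend on $\alpha$ and on the problem.*

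1. *If $x\mapsto\varphi_x$ is continuous from $X$ to $L^2$, then $\Delta_N=o(N^{-1/2})$.*
2. *If the functions $\varphi_x$ have a common Lipschitz constant, then $\Delta_N=O(N^{-1/2-1/s})$.*
3. *If the above mixed derivatives of $\varphi_x$ are continuous, and bounded uniformly in $x$, then $\Delta_N=O(N^{-3/2}(\log N)^{(s-1)/2})$.*

*Proof.* By (3.1), it suffices to bound the standard deviation of $\hat g_N(x)$ uniformly in $x$.

In case 1, $\sqrt N$ times the standard deviation is a seminorm of the integrand. These seminorms are bounded by $\sqrt\Gamma\,\|\cdot\|_2$ and tend to zero pointwise. They therefore tend to zero uniformly on the compact set $\{\varphi_x:x\in X\}$.

In case 2, put $k=\lfloor(m-t)/s\rfloor$. The net integrates exactly every function that is constant on the $b$-adic cubes of side $b^{-k}$. Each $\varphi_x$ differs from such a function by $O(b^{-k})=O(N^{-1/s})$. Apply the first variance bound to the difference.

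Case 3 follows directly from the last variance bound. □

The rate in case 3 was obtained in [12, Theorem 3.4] for optimal values, with $X$ finite, a unique optimal solution and $t=0$. Here it holds for convex programs with any set of optimal solutions, and for the decision as well as the value. We obtain a rate only, whereas [12] also gives a limit distribution.

## 4. Two-Stage Stochastic Programs.

Consider the integrand

$$G(x,\boldsymbol\xi)=c^{\mathsf T}x+\inf\{q^{\mathsf T}y:Wy\le h-Tx,\ y\ge0\},\qquad\boldsymbol\xi=(h,T),$$

on a compact polyhedron $X$. Assume complete recourse, dual feasibility and $\mathbb E|\boldsymbol\xi|^2<\infty$. By duality, $G(x,\boldsymbol\xi)$ is the maximum of $c^{\mathsf T}x+v^{\mathsf T}(h-Tx)$ over finitely many vectors $v$.

It follows that $G$ is convex in $x$, with a square integrable Lipschitz constant. So Assumption A holds, Section 3.3 applies, and case 1 of Theorem 3.3 gives $\Delta_N=o(N^{-1/2})$ for scrambled nets.

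The function $G$ is also Lipschitz in $\boldsymbol\xi$, uniformly over $X$. Suppose that $\Psi$ is Lipschitz, as happens when the random components are independent and each has a density supported on a compact interval and bounded away from zero there. Then case 2 gives $\Delta_N=O(N^{-1/2-1/s})$. Neither conclusion requires finite support, a unique solution or smoothness of the recourse function.

## 5. Conclusions.

For continuous convex programs on a compact set, pointwise confidence of order $1-c/n$ is what optimization requires, regardless of how the sample is produced. From that level on, a pointwise error bound yields both an interval for the optimal value and a good decision. To obtain the decision, one has to replace the exact minimizer by an estimator such as (1.4).

Several questions remain. When $\eta$ is close to $1/n$, the two bounds in (2.11) differ by a factor of up to order $\log n$. The example that locates the threshold uses a biased estimator, and we do not know whether unbiasedness moves the threshold. With one replication and only a variance bound, our results place the best gap between the orders $n\sigma_N$ and $n^{3/2}\sigma_N$. Finally, the choice of $\beta$ requires a bound on the pointwise error, and our constant $C$, which we have not optimized, is too large for numerical use.
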